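# An Optimal Summation Theorem for Privacy: Random Data, Added Noise and Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless privacy hides one record behind the randomness of the others. Grining and Klonowski asked how this randomness accumulates in a sum, and how it combines with added noise. They measured it by variance, which turns out to be insufficient.

We give the exact rule. Suppose that each of $n$ independent summands, on its own, hides a shift with a known privacy curve. We determine the worst possible privacy curve of their sum, for every $n$ and all curves. For example, a sum of arbitrary $\epsilon_i$-differentially private noises is at least as private as the sum of two-sided geometric noises with the same parameters. This is a counterpart, for amplification, of the optimal composition theorem.

The same bound holds for every chain of private mechanisms that keep adjacent inputs adjacent. We obtain exact privacy amplification by iteration for non-Gaussian noise, and exponentially small $\delta$ for exact sums of heavy-tailed or locally dependent data. We also obtain a rearrangement inequality that refines Stam's inequality.

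**Keywords:** noiseless privacy, differential privacy, privacy amplification, log-concavity

## 1 Introduction

Consider an office that publishes the exact total of many private values. From the point of view of one participant, all the other values act as noise. Each of them is a poor mask by itself, but their sum should be a good one. The office wants to know how good, preferably without committing to a full model of the data.

This is the setting of *noiseless privacy*, introduced by Bhaskar et al. [8]. Grining and Klonowski [17] set out to give it explicit bounds that need little information about each record. They also wanted these bounds to tolerate local dependence and compromised users, and to credit any noise added on top. Their proposed rule is that the variances of all sources of randomness add up. They left open how added noise can improve $\delta$, and asked for a more precise link between randomness and privacy.

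Variance cannot provide that link. Let $X_1$ be a fair bit and let $X_2,\dots,X_n$ be uniform on $\{0,2\}$, all independent. The total is odd with probability $1/2$, and it is never odd once $X_1$ is removed. Hence $\delta\ge 1/2$ for every $\epsilon$, whereas Theorem 2 of [17] gives $\delta=O(n^{-1/2})$. The proof there applies the Berry–Esseen bound to all Borel sets, although it only controls intervals.

We measure a summand by how well it would hide a shift if it were used alone. The question becomes:

> If each of $Z_1,\dots,Z_n$ gives a known privacy guarantee as additive noise, what is the best guarantee that follows for $Z_1+\dots+Z_n$?

For publishing $n$ private outputs side by side, the corresponding question is answered by the optimal composition theorem [18, 13]. For summation, the standard tool cuts the shift into fixed pieces and charges one piece to each summand [16, 5, 10]. That method is exact for Gaussian noise. It loses half of the variance for Laplace noise, leaves $\delta$ bounded away from zero for uniform noise, and gives no amplification when the shift cannot be divided. We answer the question exactly.

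### 1.1 Our results and organization of this paper

- We find the optimal privacy curve of a sum, given arbitrary curves for the summands. The bound extends to chains of non-additive mechanisms (Theorem 1). Theorem 2 gives closed-form estimates.
- We prove a version for divisible shifts (Theorem 3). It gives exact privacy amplification by iteration for every symmetric log-concave noise (Corollary 2).
- We show that real data can be replaced by a log-concave rearrangement. This yields exponentially small $\delta$ without moment assumptions (Theorem 4).
- We treat Markov dependence and compromised users, with a bound that is optimal for pure privacy curves (Theorem 5).
- We prove a valid form of the rule that the variances of data and noise add up (Theorem 6).

Section 2 sets up the model. Sections 3 and 4 concern independent summands, Section 5 concerns dependence, and Section 6 concerns added noise. Related work and open questions are in Sections 7 and 8. The longer proofs are in the Appendix.

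## 2 Model

All spaces are standard Borel, and all maps, relations and group operations are measurable. A *test* is a function with values in $[0,1]$.

### 2.1 Modeling the privacy of one source

**Definition 1 (Privacy curve).** For random elements $Y,Y'$ of the same space, let
$$R(Y,Y')(\alpha)=\sup\{E\phi(Y') : \phi\text{ a test},\ E\phi(Y)\le\alpha\}.$$
A *privacy curve* is a continuous, concave, nondecreasing function $g:[0,1]\to[0,1]$ with $g(\alpha)\ge\alpha$. We write $(Y,Y')\preceq g$ if $R(Y,Y')\le g$. We write $(Y,Y')\preceq(T,T')$ if $R(Y,Y')\le R(T,T')$.

Each $R(Y,Y')$ is a privacy curve, and $1-R$ is the trade-off function of [13]. Curves given as hypotheses are assumed to differ from the identity, which would mean perfect privacy.

Let $\delta_\epsilon(Y,Y')$ be the least $\delta$ such that $P(Y'\in B)\le e^\epsilon P(Y\in B)+\delta$ for all $B$, and likewise with $Y,Y'$ exchanged. The relation $(Y,Y')\preceq(T,T')$ implies $\delta_\epsilon(Y,Y')\le\delta_\epsilon(T,T')$ for every $\epsilon$ [13]. Ordinary $(\epsilon,\delta)$-privacy corresponds to the curve
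$$g_{\epsilon,\delta}(\alpha)=\min\{1,\ \delta+e^\epsilon\alpha,\ 1-e^{-\epsilon}(1-\delta-\alpha)\}.$$

**Definition 2 (Hiding).** A random element $Z$ of an abelian group *hides $v$ with curve $g$* if $(Z,Z+v)\preceq g$.

Adding the summands one at a time is a special case of the following.

**Definition 3 (Chain).** A *chain* is a composition $K=K_n\circ\dots\circ K_1$ of Markov kernels $K_i$ from $\mathcal X_{i-1}$ to $\mathcal X_i$. Each space carries an adjacency relation $\to$, which need not be symmetric. Write $K_ix$ for the random output on input $x$.

- $K_i$ is *$g$-private* if $(K_ix,K_ix')\preceq g$ whenever $x\to x'$.
- $K_i$ is *stable* if, whenever $x\to x'$, the outputs have a coupling $(Y,Y')$ with $Y\to Y'$ almost surely.

The chain *has curves $g_1,\dots,g_n$* if each $K_i$ is $g_i$-private and $K_1,\dots,K_{n-1}$ are stable.

For sums, take $K_ix=x+Z_i$, and let $x\to x'$ mean $x'-x\in\{0,v\}$. Using the same $Z_i$ on both inputs shows stability.

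### 2.2 Adversarial model

There are records $X_1,\dots,X_n$, and their sum $S$ is released. The adversary knows their joint law and the values $X_\Gamma$ on a fixed set $\Gamma$ of compromised users. As in [17], adjacent data sets differ by the presence of one record.

**Definition 4.** User $j\notin\Gamma$ has *$(\epsilon,\delta)$-noiseless privacy* if
$$\delta_\epsilon\big((X_\Gamma,S-X_j),(X_\Gamma,S)\big)\le\delta.$$

For independent data with $|X_j|\le\Delta$, it suffices that the sum of the other uncompromised records hides every possible value of $X_j$. For dependent data, the definition protects the contribution of the record. It does not limit what correlated records reveal about it.

### 2.3 Applications

- *Exact statistics.* The summands are the records of the other users.
- *Distributed noise.* Each party certifies a privacy curve for its own noise, without disclosing the distribution.
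- *Iterative algorithms.* Noise is injected at each step, and only the final state is released.

## 3 Optimal Bounds for Independent Data

A nonnegative sequence is *log-concave* if its support is an interval of integers and $p(k)^2\ge p(k-1)p(k+1)$. A random variable is log-concave if its mass function or density is. In both settings, independent sums preserve this property. The *tail* of a real variable $N$ is $\tau(t)=P(N>t)$.

We first describe the worst noise with a given curve. The construction is that of Awan and Vadhan [4], without their symmetry requirement.

**Definition 5.** A real variable $N$ with density $p$ and tail $\tau$ is a *canonical noise* for $g$ if

- (C1) $g(\tau(t))=\tau(t-1)$ whenever $\tau(t)>0$;
- (C2) the sequence $k\mapsto p(\ell+k)$ is log-concave for almost every $\ell\in[0,1)$;
- (C3) $(N,N+1)\preceq g$.

We call the fractional part $N-\lfloor N\rfloor$ the *label* of $N$.

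**Lemma 1.** Every privacy curve other than the identity has a canonical noise.

Most examples come from the Neyman–Pearson lemma for monotone likelihood ratios.

**Fact 1.** Let $N$ have a log-concave density and tail $\tau$, and let $a>0$. Then $R(N,N+a)(\tau(t))=\tau(t-a)$ whenever $\tau(t)>0$. The same holds for $a=1$ if $N$ is a log-concave integer variable plus an independent uniform variable on $[0,1)$.

In both cases $N$ is a canonical noise for $R(N,N+1)$.

Given $g_1,\dots,g_n$, take independent canonical noises $N_1,\dots,N_n$ and put
$$W_i=\lfloor N_i\rfloor,\qquad L_i=N_i-W_i,\qquad W=\sum_iW_i,\qquad L=(L_1,\dots,L_n).$$
The main theorem says that the worst case is to add canonical noises and show the adversary their labels.

**Theorem 1 (Optimal summation).** Let $r\ge1$ be an integer.

**(a)** If a chain $K$ has curves $g_1,\dots,g_n$ and $x_0\to x_1\to\dots\to x_r$, then
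$$(Kx_0,Kx_r)\preceq\big((L,W),(L,W+r)\big).$$

**(b)** Let $Z_1,\dots,Z_n$ be independent elements of an abelian group, with sum $S$. If each $Z_i$ hides $v$ with curve $g_i$, then for all integers $0\le s\le r$,
$$(S,S+sv)\preceq\big((L,W),(L,W+r)\big).$$

**(c)** There are $v$ and $Z_i$ in $\mathbb R^{n+1}$, satisfying the hypothesis of (b), for which the two curves coincide at $s=r$ for every $r$. Hence neither (a) nor (b) can be improved at any point of the curve.

The proof has two steps. First, any test on the output is rewritten as a test on $(N_1,\dots,N_n)$. This is done so that a change of input can be absorbed by shifting *any one* coordinate. Second, Efron's monotonicity theorem [14] chooses that coordinate as a function of the realized noise. This dependence on the realized noise is what a fixed division of the shift lacks.

If $g_i$ is the curve of a log-concave integer variable, Fact 1 gives a canonical noise whose label is independent of its integer part. The labels can then be dropped.

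**Corollary 1.** Let $W_1,\dots,W_n$ be independent log-concave integer variables. If the $Z_i$ are independent and $(Z_i,Z_i+v)\preceq(W_i,W_i+1)$ for each $i$, then
$$\Big(\sum Z_i,\ \sum Z_i+rv\Big)\preceq\Big(\sum W_i,\ \sum W_i+r\Big).$$
In particular, for $g_i=g_{\epsilon_i,0}$ the worst summands are the two-sided geometric variables, with $P(W_i=k)\propto e^{-\epsilon_i|k|}$.

Log-concavity cannot be omitted. The uniform laws on $\{0,1\}$ and on $\{0,1,3,4\}$ hide $1$ with the same curve. Yet a unit shift moves the sum of two copies by $1/2$ in total variation in the first case, and by only $3/8$ in the second.

Next we give formulas. Write
$$\delta^*_{\epsilon,r}(g_1,\dots,g_n)=\delta_\epsilon\big((L,W),(L,W+r)\big)$$
for the optimal value of $\delta$. By Theorem 1, it does not depend on the choice of canonical noises. For a real variable $Y$, define
$$\beta_\theta(Y)=\frac{(Ee^{\theta Y/2})^2}{Ee^{\theta Y}},$$
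with $\beta_\theta(Y)=0$ if the denominator is infinite. Let $\kappa_i(\theta)$ be the mean over $L_i$ of this ratio, computed for the conditional law of $W_i$ given $L_i$.

**Theorem 2.** Let $\epsilon>0$ and $\theta=\epsilon/r$.

**(a)** For arbitrary curves,
$$\delta^*_{\epsilon,r}\le e^{\epsilon/2}\max\Big\{\prod_i\kappa_i(\theta),\ \prod_i\kappa_i(-\theta)\Big\}.$$
Moreover, $\kappa_i(\pm\theta)<1$ unless $g_i\equiv1$.

**(b)** If $g_i=g_{\epsilon_i,0}$ for every $i$, then
$$\delta^*_{\epsilon,r}\le e^{\epsilon}\prod_i\Big(1+\frac{\theta^2}{2(\cosh\epsilon_i-1)}\Big)^{-1}.$$

**Example 1.** Take $10^4$ independent noises, each known only to hide $v$ with $(1,0)$-privacy. By (b), their sum hides $v$ with $\epsilon=0.05$ and $\delta<2\cdot10^{-10}$.

**Example 2.** Suppose we only know that $Z_i$ and $Z_i+v$ are within $1-\lambda$ in total variation, where $0<\lambda\le1/2$. This covers every bit that takes both values with probability at least $\lambda$. A canonical noise is uniform on $[0,1/(1-\lambda)]$. With probability $2\lambda$ its label leaves a fair bit, and otherwise the label determines it. Hence
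$$\kappa_i(\theta)=1-\lambda\big(1-1/\cosh(\theta/2)\big).$$

## 4 Explicit Bounds for Real-Valued Data

When guarantees are available at every scale, the labels disappear. Let each space of a chain carry relations $\to_a$ for $a>0$, read as "adjacent at scale $a$".

**Theorem 3.** Let $N_1,\dots,N_n$ be independent with log-concave densities, and let $N=\sum N_i$. Suppose that, for every $a>0$, the chain $K$ has curves $R(N_i,N_i+a)$ with respect to $\to_a$. Let $(x_s)_{0\le s\le r}$ be inputs with $x_s\to_{s'-s}x_{s'}$ for all $s<s'$. Then
$$(Kx_0,Kx_r)\preceq(N,N+r).$$

**Corollary 2 (Exact amplification by iteration).** Fix a norm on $\mathbb R^d$. Let $y_i=\psi_i(y_{i-1})+Z_i$, where $\psi_i$ is $c_i$-Lipschitz, $c_i>0$, and the $Z_i$ are independent. With $N_i$ as above, suppose that $(Z_i,Z_i+u)\preceq(N_i,N_i+a)$ whenever $\|u\|\le a$. Put $C_i=c_{i+1}\cdots c_n$ and $N=\sum_iC_iN_i$. Then the final states from two starting points satisfy
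$$(y_n,y_n')\preceq\big(N,\ N+C_0\|y_0-y_0'\|\big).$$
For symmetric $N_i$, equality is attained with $d=1$, $\psi_i(y)=c_iy$ and $Z_i=N_i$.

*Proof.* In the $i$-th space, let $y\to_ay'$ mean $C_i\|y-y'\|\le a$. Stage $i$ is stable and has curve $R(C_iN_i,C_iN_i+a)$. Apply Theorem 3 along the segment from $y_0$ to $y_0'$. In the linear example, $y_n=C_0y_0+N$. ∎

This covers one-pass noisy gradient descent on smooth convex losses: condition on the state just before the protected record is used, as in [16].

For uniform noise of width $b>r$ and $c_i=1$, cutting the shift into fixed pieces $r_i$ cannot give a $\delta$ below
$$1-\prod_i(1-r_i/b)\ge1-e^{-r/b},$$
however many steps there are. By Corollary 2 and Lemma 4 in the Appendix, the true $\delta$ decays exponentially in $n$ for each $\epsilon>0$.

We now return to data. Let $X$ have a density of bounded variation. For $0<\alpha<1$, define
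$$I_X(\alpha)=\sup\{E\phi'(X):E\phi(X)=\alpha\},$$
where $\phi$ ranges over $C^1$ tests with bounded derivative. This is the fastest rate at which a test of size $\alpha$ gains power under a shift.

**Definition 6.** The *log-concave rearrangement* of $X$ is $X^*=Q(U)$, where $U$ is uniform on $(0,1)$ and
$$Q(u)=\int_u^{1/2}\frac{d\alpha}{I_X(\alpha)}.$$
The *effective variance* of $X$ is $V(X)=\operatorname{Var}X^*$.

Lemma 5 in the Appendix shows that $X^*$ is log-concave and that $0<V(X)\le\operatorname{Var}X$. If $X$ is log-concave, then $X^*$ is a translate of $X$ in law. Rearrangements of independent variables are taken independent.

**Theorem 4.** Let $X_1,\dots,X_n$ be independent with densities of bounded variation. Put $S=\sum X_i$, $S^*=\sum X_i^*$ and $\sigma_i^2=V(X_i)$. Then $(S,S+a)\preceq(S^*,S^*+a)$ for every $a>0$. For $\epsilon>0$ and $|a|\le\Delta$,
$$\delta_\epsilon(S,S+a)\le e^{\epsilon/2}\prod_i\left(1-\Big(\frac{\epsilon\sigma_i}{2\Delta+\epsilon\sigma_i}\Big)^2\right).$$

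When $\epsilon$ is bounded and each $\epsilon\sigma_i$ is small compared with $\Delta$, this gives
$$\epsilon\approx2\Delta\sqrt{\ln(1/\delta)\Big/\sum_i V(X_i)}.$$
The formula has the shape sought in [17], and $\delta$ may be exponentially small.

**Example 3.** Let incomes have the Pareto density $2x^{-3}$ on $x\ge1$, whose variance is infinite. Integration by parts gives
$$E\phi'(X)=-2\phi(1)+E[3\phi(X)/X]\le3E\phi(X).$$
So $I_X(\alpha)\le3\alpha$. The quantiles of $X^*$ are therefore at least as spread out as those of an exponential variable of rate $3$, and $V(X)\ge1/9$. With $10^7$ independent uncompromised incomes, the exact total protects any further income of at most $50$ with $\epsilon=0.5$ and $\delta<2\cdot10^{-12}$.

## 5 Locally Dependent Data and Auxiliary Information

In [17], each record is assumed independent of the records outside a small neighborhood. This does not protect an exact sum. Draw a parity that is even with probability $3/4$, and then draw $m$ uniform bits with that parity. Any $m-1$ of the bits are independent, so neighborhoods of size two suffice. Each bit also remains uncertain given all the others. Still, a unit shift moves the sum by at least $1/2$ in total variation, for every $m$.

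We therefore use conditional neighborhoods. The data are *$D$-Markov* if, for some graph of maximum degree less than $D$, the law of each record given all the others depends only on its neighbors. The data owner does not need to know the graph.

**Theorem 5.** Let the records be integer-valued and $D$-Markov, and let $|X_j|\le\Delta$ for an integer $\Delta\ge1$. Suppose that $m\ge1$ records outside $\Gamma\cup\{j\}$ each hide $1$ with curve $g$, almost surely, conditionally on all other records. Then user $j$ has $(\epsilon,\delta)$-noiseless privacy with
$$\delta=\delta^*_{\epsilon,\Delta}(\underbrace{g,\dots,g}_{\lceil m/D\rceil}).$$
For $g=g_{\epsilon_0,0}$, no smaller $\delta$ is valid under these hypotheses.

*Proof.* A greedy choice gives a set $A$ of $\lceil m/D\rceil$ pairwise non-adjacent records among the $m$. Condition on all records outside $A$. This fixes $X_\Gamma$, $X_j$ and all neighbors of $A$. The records in $A$ become independent, and each hides $1$ with curve $g$. Apply Theorem 1(b), using the symmetry of $\delta_\epsilon$ if $X_j<0$, and average over the conditioning.

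For optimality, split the $m$ records into $\lceil m/D\rceil$ independent groups of size at most $D$. Make all other records constant, with $X_j=\Delta$. For small $\eta>0$, give each group the mass function proportional to
$$\exp\Big(-(\epsilon_0-\eta)\Big|\sum_iz_i\Big|-\eta\sum_i|z_i|\Big).$$
Its logarithm changes by at most $\epsilon_0$ when one coordinate changes by one, so the hypotheses hold.

The group total has mass proportional to $e^{-(\epsilon_0-\eta)|s|}\pi(s)$, where $\pi$ is a convolution of two-sided geometric laws with parameter $\eta$. Since $e^{-\eta|s|}\le\pi(s)/\pi(0)\le e^{\eta|s|}$, the total converges in total variation, as $\eta\to0$, to the two-sided geometric law with parameter $\epsilon_0$. Finally, $\delta_\epsilon$ is continuous in total variation. ∎

If all other records satisfy the hiding condition and $|\Gamma|=\gamma n$, we may take $m=(1-\gamma)n-1$. For fixed $\epsilon$, $\Delta$ and $g\not\equiv1$, Theorem 2 makes $\delta$ exponentially small in $m/D$. The dependence between neighbors need not be weak.

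## 6 Synergy between Random Data and Added Noise

An independent noise $\xi$ is one more summand. Theorem 1 therefore gives the exact worst-case improvement, in both $\epsilon$ and $\delta$, that follows from the curves of the data and the noise.

**Observation 1.** Adding a symmetric noise $\xi$ with a log-concave density multiplies the bound of Theorem 4 by $\beta_{\epsilon/\Delta}(\xi)$. For Gaussian noise of variance $\sigma_\xi^2$, this factor is $\exp(-\epsilon^2\sigma_\xi^2/(4\Delta^2))$.

The rule that variances add up becomes correct for effective variance. For a variable $X$ with an absolutely continuous density $p$, write $\rho_X=-p'(X)/p(X)$ for its score.

**Theorem 6.** Let $X$ and $\xi$ be independent with densities of bounded variation.

**(a)** $V(X+\xi)\ge V(X)+V(\xi)$, with equality if both variables are log-concave.

**(b)** If both densities are absolutely continuous, then $\rho_{X^*}$ has the same law as $\rho_X$, and for every convex $\Psi$,
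$$E\Psi(\rho_{X+\xi})\le E\Psi(\rho_{X^*+\xi^*}).$$

Thus, among summands with prescribed score distributions, the log-concave ones have the most informative sum. For the Fisher information $J(X)=E\rho_X^2$, this inserts a middle term into Stam's inequality [23]:
$$J(X+\xi)\le J(X^*+\xi^*)\le\big(J(X)^{-1}+J(\xi)^{-1}\big)^{-1}.$$

## 7 Previous and Related Work

The questions studied here come from [17], which builds on [8]. Broader definitions based on adversarial uncertainty appear in [7, 19]. Desfontaines et al. [12] give explicit bounds for counting queries under partial knowledge, including independent bits as in Example 2.

Our model for an optimal theorem is that of Kairouz, Oh and Viswanath [18], who showed that composition has a single worst-case mechanism. Dong, Roth and Su [13] developed composition for arbitrary curves. Canonical noise is due to Awan and Vadhan [4], and its log-concave case was studied by Awan and Dong [2]. Awan and Ramasethu [3] proved that log-concave and discrete canonical noises are stochastically smallest for their guarantees. That extremal property concerns the size of one noise, while ours concerns the privacy of a sum.

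Amplification by iteration is due to Feldman et al. [16]. Balle et al. [5] extended its coupling argument to Markov kernels. Bok, Su and Altschuler [10] obtained full privacy curves for Gaussian noise, and their method covers the Gaussian case of Corollary 2. They also allow the record to enter at every step, which we do not. Bounds based on mixing or contraction coefficients [5, 1] need control over all pairs of states, whereas we use adjacent pairs only. For identically distributed summands one can also use amplification by shuffling [15], since the sum is a function of the multiset of summands.

In probability, Mattner and Roos [22] bound the total variation between an integer sum and its unit shift, using the same quantity for the summands. Theorem 1 treats whole curves. When the summands are themselves log-concave on the line, the additive case of Theorem 3 follows from the results of Lewis and Thompson [21] and Lehmann [20] on the dispersive order. Our summands and kernels need no shape assumption.

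Among the tools, Lemma 3 is Efron's theorem [14]. The description of log-concave laws by concave profiles is taken from Bobkov [9]. Lemma 2 was suggested by coordinatewise comparison arguments for product isoperimetry, such as those of Barthe and Maurey [6].

## 8 Conclusions and Further Work

We have determined the exact worst-case privacy of a sum, and of a stable chain, from the privacy of its parts. For real data, the result identifies a notion of variance that accumulates and implies privacy. Three questions remain.

- Suppose one curve is given for all real shifts in $[-\Delta,\Delta]$. Theorem 1 applies to each shift, but its extremal example hides only multiples of one vector. What is the optimum in this case?
- What is the exact non-Gaussian bound when the protected record affects every step of a chain?
- Is Theorem 5 optimal for every curve $g$?

## Appendix A: Technical Proofs

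### A.1 Proof of Lemma 1

If $g\equiv1$, take $N$ uniform on $[0,1]$. Otherwise, let $b=\min\{u:g(u)=1\}>0$. By concavity, $g$ is strictly increasing on $[0,b]$ and locally bi-Lipschitz on $(0,b)$. Also $g(u)>u$ on $(0,1)$, because $g$ is not the identity. Let $g^-$ be the inverse of $g|_{[0,b]}$, extended by zero on $[0,g(0)]$.

Fix $c\in(0,b)$. Let $\tau$ be affine on $[0,1]$, with $\tau(0)=g(c)$ and $\tau(1)=c$. Extend it recursively by
$$\tau(t)=g(\tau(t+1))\quad(t<0),\qquad \tau(t)=g^-(\tau(t-1))\quad(t>1).$$
Then $\tau$ is continuous and nonincreasing, and it satisfies (C1). Its limits at $-\infty$ and $+\infty$ are $1$ and $0$, since $g$ has no fixed point in $(0,1)$. So $\tau$ is the tail of a variable $N$.

Let $O$ be the open interval where $0<\tau<1$. If $t$ and $t-1$ both lie in $O$, then $\tau(t)\in(0,b)$. By the recursion, $\tau$ is locally bi-Lipschitz on $O$. Hence $N$ has a density $p=-\tau'$, positive almost everywhere on $O$ and zero outside it. Differentiating (C1) gives
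$$p(t-1)=g'(\tau(t))\,p(t)\qquad\text{for almost every }t\in O.$$
The function $g'(\tau(t))$ is nondecreasing in $t$, which proves (C2).

The same identity gives $P(N+1\in O)=\int_0^1g'=1-g(0)$. For any test $\phi$, therefore,
$$E\phi(N+1)\le g(0)+\int_0^1\phi(\tau^{-1}(u))\,g'(u)\,du\le g(E\phi(N)).$$
The last step uses that $g'$ is nonincreasing and that $\int_0^1\phi(\tau^{-1}(u))\,du=E\phi(N)$. This proves (C3). ∎

### A.2 Two lemmas

Write $e_j$ for the $j$-th coordinate vector, and $\mathbf N=(N_1,\dots,N_n)$.

**Lemma 2.** Let $N_1,\dots,N_n$ be independent with continuous tails $\tau_i$. Let $K$ be a chain, and let $\phi$ be a test on its output. There is a test $\Phi$ on $\mathcal X_0\times\mathbb R^n$, depending only on $\phi$, the $K_i$ and the $\tau_i$, with the following properties.

**(i)** $E\Phi(x,\mathbf N)=E\phi(Kx)$ for every $x$.

**(ii)** Let $a>0$. Suppose that, for some adjacency relations, $K$ has curves $g_i$ satisfying $g_i(\tau_i(t))=\tau_i(t-a)$ whenever $\tau_i(t)>0$. Then
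$$\Phi(x',\mathbf t)\le\Phi(x,\mathbf t+ae_j)\qquad\text{for all }x\to x',\ \mathbf t\in\mathbb R^n,\ 1\le j\le n.$$

*Proof.* Put $\Phi_n=\phi$. For $i=n,\dots,1$, write $\mathbf s=(t_{i+1},\dots,t_n)$ and define
$$h_i(x,\mathbf s)=E\,\Phi_i(K_ix,\mathbf s),$$
$$\Phi_{i-1}(x,t_i,\mathbf s)=\mathbf 1\{\tau_i(t_i)<1\ \text{ and }\ \tau_i(t_i)\le h_i(x,\mathbf s)\}.$$
These functions are jointly measurable. Let $\Phi=\Phi_0$. Since $\tau_i(N_i)$ is uniform, $E\Phi_{i-1}(x,N_i,\mathbf s)=h_i(x,\mathbf s)$. Repeated integration gives (i).

We prove the inequality in (ii) for each $\Phi_i$ and each $j>i$, by downward induction on $i$. There is nothing to prove for $\Phi_n$. Assume it for $\Phi_i$, and let $x\to x'$ in $\mathcal X_{i-1}$.

*Case $j>i$.* Here $i<n$, so $K_i$ is stable. Integrate the induction hypothesis over a coupling of $K_ix$ and $K_ix'$ that keeps them adjacent. This gives $h_i(x',\mathbf s)\le h_i(x,\mathbf s+ae_j)$, and the claim for $\Phi_{i-1}$ follows.

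*Case $j=i$.* Write $h=h_i(x,\mathbf s)$ and $h'=h_i(x',\mathbf s)$. Privacy of $K_i$, applied to the test $\Phi_i(\cdot,\mathbf s)$, gives $h'\le g_i(h)$. Suppose $\Phi_{i-1}(x',t_i,\mathbf s)=1$, so that $\tau_i(t_i)<1$ and $\tau_i(t_i)\le h'$. Then $\tau_i(t_i+a)<1$, and it remains to show that $\tau_i(t_i+a)\le h$.

If instead $\tau_i(t_i+a)>h$, then this value is positive, so $g_i(\tau_i(t_i+a))=\tau_i(t_i)<1$. A privacy curve is strictly increasing until it reaches $1$. Therefore $\tau_i(t_i)>g_i(h)\ge h'$, a contradiction. ∎

**Lemma 3 (Efron [14]).** Let $Y_1,\dots,Y_n$ be independent and log-concave, either all on $\mathbb Z$ or all with densities on $\mathbb R$. Let $s\le s'$ be points where their sum has positive mass or density. Then the conditional laws of $(Y_1,\dots,Y_n)$ given the sums $s$ and $s'$ have a coupling in which every coordinate weakly increases.

*Proof.* We include the argument for completeness. The case $n=1$ is trivial. For $n=2$, the conditional mass or density of $Y_1$ is proportional to $p_1(t)p_2(s-t)$. For $t<t'$, log-concavity gives
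$$p_2(s-t)\,p_2(s'-t')\ge p_2(s-t')\,p_2(s'-t).$$
So the conditional law of $Y_1$ increases with $s$ in the likelihood ratio order, and hence stochastically. The same holds for $Y_2$.

Let $q_s$ be the conditional quantile function of $Y_1$, and let $U$ be uniform. Almost surely, $s-q_s(U)$ is the conditional quantile of $Y_2$ at $1-U$. Thus both coordinates of $(q_s(U),s-q_s(U))$ weakly increase when $s$ is replaced by $s'$.

For $n>2$, apply this to $Y_1$ and the log-concave variable $Y_2+\dots+Y_n$. Then couple the remaining coordinates by induction, given their two ordered totals. ∎

### A.3 Proofs of Theorems 1 and 3

*Theorem 1(a).* Fix a test $\phi$ and take $\Phi$ from Lemma 2. By (C1), part (ii) applies with $a=1$. Using it once for each step of the path gives
$$\Phi(x_r,\mathbf t)\le\Phi(x_0,\mathbf t+\mathbf a)\tag{1}$$
for every $\mathbf t$ and every nonnegative integer vector $\mathbf a$ with coordinate sum $r$. The inequality is pointwise, so $\mathbf a$ may depend on $\mathbf t$.

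By (C2), for almost every $\ell$ the variables $W_i$ are independent and log-concave given $L=\ell$. Define a test by
$$\psi(\ell,s)=E[\Phi(x_0,\mathbf N)\mid L=\ell,\ W=s]$$
when $P(W=s\mid L=\ell)>0$, and by $\psi(\ell,s)=1$ otherwise. We claim that, for every $s$ of positive conditional probability,
$$E[\Phi(x_r,\mathbf N)\mid L=\ell,\ W=s]\le\psi(\ell,s+r).\tag{2}$$
If $s+r$ has conditional probability zero, the right side is $1$. Otherwise, Lemma 3 couples the two conditional laws of $\mathbf N$ so that their difference is a nonnegative integer vector with sum $r$. Then (1) gives (2).

Averaging and using Lemma 2(i), we obtain
$$E\phi(Kx_0)=E\psi(L,W),\qquad E\phi(Kx_r)\le E\psi(L,W+r).$$
So every test on the chain is matched by a test on $(L,W)$ with the same size and at least the same power. This proves (a).

*Theorem 1(b).* Apply (a) to the additive chain of Section 2.1. Its adjacency relation is reflexive, so a path of length $r$ joins $0$ to $sv$.

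*Theorem 1(c).* In $\mathbb R\times\mathbb R^n$, take $v=(1,0)$ and $Z_i=(W_i,L_ie_i)$. The map $t\mapsto(\lfloor t\rfloor,(t-\lfloor t\rfloor)e_i)$ sends $N_i$ to $Z_i$, and $N_i+1$ to $Z_i+v$. By (C3), $Z_i$ hides $v$ with curve $g_i$. Finally, $S=(W,L)$ and $S+rv=(W+r,L)$. ∎

*Theorem 3.* Build $\Phi$ from the tails of the $N_i$. By Fact 1, this one function satisfies Lemma 2(ii) for every $a>0$, with the relations $\to_a$.

Given a nonnegative real vector $\mathbf a$ with sum $r$, cut $[0,r]$ into consecutive pieces of lengths $a_1,\dots,a_n$. Use coordinate $j$ on piece $j$, skipping empty pieces. This proves (1) for all such real vectors.

Put $\psi(s)=E[\Phi(x_0,\mathbf N)\mid N=s]$ where the density of $N$ is positive, and $\psi(s)=1$ elsewhere. The continuous case of Lemma 3 gives $E[\Phi(x_r,\mathbf N)\mid N=s]\le\psi(s+r)$. Hence $E\phi(Kx_0)=E\psi(N)$ and $E\phi(Kx_r)\le E\psi(N+r)$. ∎

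### A.4 Proof of Theorem 2

**Lemma 4.** Let $Y$ be log-concave on $\mathbb R$ or on $\mathbb Z$. Let $r>0$, an integer in the second case, and let $\theta=\epsilon/r>0$. Then
$$\sup_B\big[P(Y+r\in B)-e^\epsilon P(Y\in B)\big]\le e^{\epsilon/2}\beta_\theta(Y).$$
With $Y$ and $Y+r$ exchanged, the same bound holds with $-\theta$ in place of $\theta$.

*Proof.* Integrals denote sums in the integer case. Let $p$ be the density of $Y$, and put $q(k)=p(k)e^{\theta k}$. The supremum equals
$$d=\int e^{-\theta k}\big(q(k)-q(k+r)\big)_+\,dk.$$
The function $q$ is log-concave and integrable on the negative half-line. If $\int q=\infty$, then $q$ must be nondecreasing, and $d=0$. Assume that $\int q<\infty$.

For $j\ge k$, log-concavity gives
$$\big(q(k)-q(k+r)\big)\,q(j)\le q(k)\,\big(q(j)-q(j+r)\big).$$
For $j<k$, bound the left side by $q(k)q(j)$. Integrating over $j$ yields
$$\big(q(k)-q(k+r)\big)_+\int q\ \le\ q(k)\int_{j<k+r}q(j)\,dj.$$
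Multiply by $e^{-\theta k}$ and integrate over $k$:
$$d\cdot Ee^{\theta Y}\le\iint_{j<k+r}p(k)p(j)e^{\theta j}\,dj\,dk\le e^{\epsilon/2}\big(Ee^{\theta Y/2}\big)^2.$$
The last step uses $\theta j\le\theta(j+k)/2+\epsilon/2$. For the other direction, apply the result to $-Y$. ∎

*Part (a).* Apply Lemma 4 to $W$ given $L$, separately in each direction. The ratio $\beta_{\pm\theta}$ is multiplicative over independent summands. Averaging over the independent labels gives the two products.

By Cauchy–Schwarz, $\beta_{\pm\theta}\le1$, with equality only for a constant variable. If $\kappa_i(\theta)=1$ or $\kappa_i(-\theta)=1$, the label therefore determines $N_i$. Then $N_i$ and $N_i+1$ have mutually singular laws, and (C3) forces $g_i\equiv1$.

*Part (b).* By Corollary 1, we may take $W$ to be a sum of two-sided geometric variables and ignore the labels. Put $w_i=1/(\cosh\epsilon_i-1)$. The characteristic function of $W$ is
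$$\prod_i\frac1{1+w_i(1-\cos t)}=E\,e^{-w(1-\cos t)},\qquad w=\sum_iw_iE_i,$$
where the $E_i$ are independent standard exponential variables. So we can realize $W$, given $w$, as the difference of two independent Poisson variables of mean $w/2$. Its conditional mass function $p$ is symmetric and log-concave. Differentiating its generating function gives
$$p(k-1)-p(k+1)=\frac{2k}{w}\,p(k).$$

Suppose $p(k)>e^\epsilon p(k+r)$. By log-concavity,
$$p(k+r-1)>e^\theta p(k+r),\qquad p(k+r+1)<e^{-\theta}p(k+r).$$
The recurrence then gives $k+r>w\sinh\theta$. By Markov's inequality for $e^{\theta W}$, the conditional value of $\delta_\epsilon$ is at most
$$P(W>w\sinh\theta-r\mid w)\le e^{\epsilon-w(\theta\sinh\theta-\cosh\theta+1)}\le e^{\epsilon-w\theta^2/2}.$$
Averaging over $w$ gives $e^\epsilon\prod_i(1+w_i\theta^2/2)^{-1}$. ∎

### A.5 Proofs of Theorems 4 and 6

**Lemma 5.** Let $X$ have a density of bounded variation.

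**(i)** $X^*$ has a log-concave density, and $(X,X+a)\preceq(X^*,X^*+a)$ for every $a>0$.

**(ii)** Let $N$ have a log-concave density $p_N$ and tail $\tau_N$. If $(X,X+a)\preceq(N,N+a)$ for every $a>0$, then $I_X\le p_N\circ\tau_N^{-1}$ and $V(X)\ge\operatorname{Var}N$.

**(iii)** $V(X)\le\operatorname{Var}X$. If $X$ is log-concave, then $X^*$ is a translate of $X$ in law.

*Proof.* (i) The function $I=I_X$ is finite, by integration by parts. It is concave, because tests can be mixed. It is positive, as translates of the logistic function show. The tail $\tau$ of $X^*$ inverts $Q$, so the density of $X^*$ is $I(\tau(t))$ where $0<\tau(t)<1$. Its logarithmic derivative $-I'(\tau(t))$ is nonincreasing. Thus $X^*$ is log-concave.

Let $\phi$ be a $C^1$ test with bounded derivative, and put $h(s)=E\phi(X+s)$. Wherever $0<h<1$, we have $h'\le I(h)$, that is, $(Q\circ h)'\ge-1$. Suppose $h(0)\le\tau(t)$, where $0<\tau(t)<1$. We claim that $h(a)\le\tau(t-a)$.

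If not, let $s_0<a$ be the last point of $[0,a]$ with $h(s_0)\le\tau(t-s_0)$. Equality holds there, and the common value lies in $(0,1)$. For $s$ slightly larger than $s_0$, we get $Q(h(s))\ge t-s$, and so $h(s)\le\tau(t-s)$. This contradicts the choice of $s_0$.

The claim says that $\phi$ is no more powerful than the threshold test of size $\tau(t)$ for $X^*$. Smooth approximation and the continuity of privacy curves extend this to all tests and all sizes.

(ii) If $E\phi(X)=\alpha=\tau_N(t)$, Fact 1 gives $E\phi(X+a)\le\tau_N(t-a)$. Differentiating at $a=0$ gives $I_X(\alpha)\le p_N(t)$. Integrating the reciprocals, we get
$$Q(u)-Q(u')\ge\tau_N^{-1}(u)-\tau_N^{-1}(u')\qquad(u<u').$$
Twice the variance is the mean squared difference between two independent uniformly chosen quantiles. Hence $V(X)\ge\operatorname{Var}N$.

(iii) For $0<u<u'<1$, choose $q>q'$ with $P(X>q)=u$ and $P(X>q')=u'$. Apply (i) and Fact 1 to the test $\mathbf 1_{(q,\infty)}$, with $a=q-q'$. This gives $u'\le\tau(Q(u)-a)$, so $q-q'\ge Q(u)-Q(u')$. Therefore $\operatorname{Var}X\ge V(X)$. If $X$ is log-concave, (ii) with $N=X$ gives the reverse inequality between quantile differences, so they are all equal. ∎

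We need one more published result.

**Fact 2 (Bubeck and Eldan [11]).** If $Y$ has a log-concave density on $\mathbb R$, then $|E(Y-EY)^3|\le2(\operatorname{Var}Y)^{3/2}$.

*Theorem 4.* Let $x\to_ax'$ mean $x'=x+a$, and put $K_ix=x+X_i$. Lemma 5(i) and Theorem 3 give $(S,S+a)\preceq(S^*,S^*+a)$.

By Fact 1, the curve on the right increases with $a$. By symmetry of $\delta_\epsilon$, negative shifts reduce to positive ones. So it suffices to bound $\delta_\epsilon(S^*,S^*+\Delta)$. By Lemma 4, this is at most
$$e^{\epsilon/2}\max_{\theta=\pm\epsilon/\Delta}\ \prod_i\beta_\theta(X_i^*).\tag{3}$$

Fix $i$ and $\theta$, and let $\Lambda(s)=\ln Ee^{sX_i^*}$. We may assume that $\Lambda(\theta)<\infty$. Exponential tilts of $X_i^*$ are log-concave, so Fact 2 gives $|\Lambda'''|\le2(\Lambda'')^{3/2}$ between $0$ and $\theta$. Thus $(\Lambda'')^{-1/2}$ is $1$-Lipschitz there, and $\Lambda''(s)\ge\sigma_i^2/(1+\sigma_i|s|)^2$. With $y=|\theta|\sigma_i$,
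$$-\ln\beta_\theta(X_i^*)=\int_0^{\theta/2}\!\!\int_0^{\theta/2}\Lambda''(s+t)\,ds\,dt\ \ge\ \ln\frac{(1+y/2)^2}{1+y}.$$
Hence $\beta_\theta(X_i^*)\le1-(y/(2+y))^2$, which is the stated factor. ∎

Observation 1 follows by including $\xi$ as a summand in (3) and leaving its factor unestimated.

*Theorem 6.* Put $N=X^*+\xi^*$. The variable $X+\xi$ has a density of bounded variation. Theorem 4 and Lemma 5(ii) give
$$I_{X+\xi}\le p_N\circ\tau_N^{-1}=I_N,\qquad V(X+\xi)\ge\operatorname{Var}N=V(X)+V(\xi).$$
The identity $p_N\circ\tau_N^{-1}=I_N$ and the equality case in (a) both follow from Lemma 5(iii).

For (b), integration by parts gives $E\rho_X=0$ and $E\phi'(X)=E[\phi(X)\rho_X]$. Maximizing over tests gives
$$I_X(\alpha)=\int_0^\alpha\rho_X^\downarrow(u)\,du,$$
where $\rho_X^\downarrow$ is the decreasing quantile function of the score. In particular, $I_X$ tends to zero at both endpoints. So the log-concave density $I_X\circ\tau$ of $X^*$ has no jumps and is absolutely continuous. Its score is $I_X'(\tau(X^*))=\rho_X^\downarrow(U)$, which has the law of $\rho_X$.

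The same formula for $I$ applies to $X+\xi$ and to $N$. Thus $I_{X+\xi}\le I_N$ compares the integrated decreasing quantiles of two scores with mean zero. This is the Hardy–Littlewood–Pólya criterion for the convex order, and (b) follows. ∎
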